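# Invariant Refinement of Reproducing Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

A refinement kernel for a given kernel is one whose reproducing kernel Hilbert space contains the original space isometrically. We ask whether a kernel can be refined without losing any of its symmetries. For a continuous strictly positive definite kernel on a connected manifold, it is shown that this is possible with exactly one exception: the manifold is compact, the symmetries act transitively, and the kernel is universal. In all other cases the refinement can be made universal by adding a kernel that vanishes at infinity. On a noncompact connected homogeneous space, one can always refine by adding a kernel that lies in $L^p$ for all $p>2$, and we characterize the spaces on which $p=2$ is always attainable. On infinite connected locally finite graphs, invariant refinements always exist, but decaying ones may not.

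**Keywords:** reproducing kernels, refinement kernels, invariant kernels, universal kernels, homogeneous spaces, kernels on graphs

## 1. Introduction

Xu and Zhang (2007, 2009) studied how to enlarge the reproducing kernel Hilbert space (RKHS) of a kernel while leaving its norm unchanged. They proved that this can always be done on an infinite input space, and that strict positive definiteness, continuity and universality can be retained. Symmetry is missing from this list, although it is often the reason for choosing a kernel. Their examples show that it behaves differently. By Theorem 16 of Xu and Zhang (2009), every continuous translation invariant kernel on $\mathbb R^d$ has a nontrivial translation invariant refinement. By their Theorem 31, a Schoenberg kernel on the sphere with all coefficients positive has no nontrivial refinement among Schoenberg kernels. This paper finds the rule behind these two facts.

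We begin with the notions needed to state it. The input space $X$ is locally compact, separable and metrizable. A *kernel* is a continuous, hermitian, positive semi-definite function $K:X\times X\to\mathbb C$, and $\mathcal H_K$ denotes its RKHS. The kernel is *universal* if $\mathcal H_K$ is dense in $C(X)$ under uniform convergence on compact sets.

A kernel $G$ is a *refinement kernel* for $K$ if $\mathcal H_K\subseteq\mathcal H_G$ isometrically, and it is *nontrivial* if $G\ne K$. We call two kernels *disjoint*, written $K\perp L$, if $\mathcal H_K\cap\mathcal H_L=\{0\}$. By Aronszajn (1950), the refinement kernels for $K$ are exactly the sums $K+L$ with $L\perp K$. We call $L$ *decaying* if it is bounded and each section $L(\cdot,y)$ vanishes at infinity.

Given a group $\Gamma$ acting on $X$, the kernel $K$ is *invariant* if
$$K(gx,gy)=K(x,y),\quad x,y\in X,\ g\in\Gamma.$$
An invariant kernel is *maximal* if it has no nontrivial invariant refinement kernel. The *symmetry group* $\Gamma_K$ consists of all homeomorphisms of $X$ that leave $K$ invariant.

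Our question is when a kernel can be refined without losing any of its symmetries. The answer, Theorem 12, applies to every strictly positive definite kernel $K$ on a connected and locally connected space:

> $K$ is maximal for $\Gamma_K$ if and only if $X$ is compact, $\Gamma_K$ is transitive and $K$ is universal.

Nothing is assumed about the group. Outside the exceptional case we also control the added kernel $L$. Its sections can be compactly supported if $\Gamma_K$ is not transitive. They can lie in $L^p$ for all $p>2$ if $\Gamma_K$ is transitive, and Theorem 9 determines the spaces on which $p=2$ can always be reached.

The question matters for learning because the regularized algorithm with an invariant kernel commutes with the group: moving the training inputs by $g$ moves the predictor by $g$. Invariant kernels are widely used on homogeneous spaces and graphs (Azangulov et al., 2024; Kondor and Lafferty, 2002). A refinement that breaks the symmetry gives up this property.

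The earlier existence theorems (Xu and Zhang, 2009; Zhang et al., 2012) either impose no symmetry or rely on an explicit Fourier-type expansion. The closest results in harmonic analysis begin with the singular measures having small Fourier transforms constructed by Menshov, Wiener and Wintner (1938), and Ivashev-Musatov. Körner (2003) obtains such measures by Baire category, a method that we borrow. Figà-Talamanca (1977) and Baggett and Taylor (1979) showed that if the regular representation of a group is not a direct sum of irreducibles, then some positive definite function vanishes at infinity without being a coefficient of that representation. That conclusion fails for the affine group of the line (Khalil, 1974). Our problem requires disjointness from an arbitrary prescribed kernel, together with invariance under the stabilizer of a point. Theorem 11 provides both, with $L^p$ decay, on every noncompact connected space with a proper transitive action.

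Five sections follow. Section 2 characterizes disjointness and shows that symmetry groups act properly. Section 3 treats universal refinement, compact homogeneous spaces and nontransitive actions. Noncompact homogeneous spaces, which are the main difficulty, are studied in Section 4. The existence theorem is assembled in Section 5. Section 6 turns to graphs and other disconnected input spaces.

## 2. Disjoint Kernels and Symmetry Groups

This section prepares two tools. We write $K_x:=K(\cdot,x)$ and $d_K(x,y):=\|K_x-K_y\|_{\mathcal H_K}$. For a finitely supported function $u$ on $X$ we set
$$Q_K(u):=\Big\|\sum_{y}u(y)K_y\Big\|^2_{\mathcal H_K},$$
and $\delta_x$ denotes the characteristic function of $\{x\}$.

The following facts go back to Aronszajn (1950). We write $L\le K$ if $K-L$ is positive semi-definite, which is equivalent to $\mathcal H_L$ being contractively contained in $\mathcal H_K$. In that case $d_L\le d_K$, so the continuity of $L$ follows from that of $K$. Moreover, $\mathcal H_{K+L}=\mathcal H_K+\mathcal H_L$, and restricting a kernel to a subset restricts its RKHS.

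A kernel $K$ is invariant exactly when the operators $\pi_K(g)f:=f(g^{-1}\cdot)$ are unitary on $\mathcal H_K$. Then $\pi_K(g)K_x=K_{gx}$, and every closed invariant subspace has an invariant kernel.

Let $K:L$ be the reproducing kernel of $\mathcal H_K\cap\mathcal H_L$ under the squared norm $\|f\|^2_{\mathcal H_K}+\|f\|^2_{\mathcal H_L}$. It satisfies $K:L\le K$ and $K:L\le L$, and it is invariant when $K$ and $L$ are. Clearly $K\perp L$ if and only if $K:L$ vanishes on the diagonal. The next lemma is the variational formula for parallel sums (Anderson and Duffin, 1969) in the language of kernels.

**Lemma 1** *For all kernels $K,L$ and $x\in X$,*
$$(K:L)(x,x)=\inf_u\{Q_K(u)+Q_L(\delta_x-u)\}.\tag{1}$$
*In particular, $(K:L)(x,x)$ is upper semicontinuous in $L$ under pointwise convergence.*

**Proof** The subspace $D:=\{(f,f):f\in\mathcal H_K\cap\mathcal H_L\}$ of $\mathcal H_K\oplus\mathcal H_L$ is the orthogonal complement of the vectors $(-K_y,L_y)$, $y\in X$. On $D$, evaluation at $x$ is the inner product with $(0,L_x)$. Its squared norm $(K:L)(x,x)$ is therefore the squared distance from $(0,L_x)$ to the span of those vectors. ■

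We say that $\Gamma$ *acts properly* if it is a second countable locally compact group acting continuously, and $\{g:gC\cap C\neq\emptyset\}$ is compact for each compact $C\subseteq X$. For such an action the orbits are closed and the orbit space is metrizable. The stabilizer $U$ of a point is compact, and its orbit is homeomorphic to $\Gamma/U$.

A kernel $K$ *separates points* if $d_K$ is a metric. Every strictly positive definite kernel does so.

**Proposition 2** *If $X$ is connected and locally connected and $K$ separates points, then $\Gamma_K$, with the compact-open topology, acts properly.*

**Proof** The metric $d_K$ need not induce the topology of $X$, so we modify it by a device of Mazurkiewicz. Let $d(x,y)$ be the infimum of $\min\{1,\operatorname{diam}_{d_K}C\}$ over all connected sets $C$ containing $x$ and $y$. This is a metric preserved by $\Gamma_K$. Local connectedness and the continuity of $K$ show that each $d$-ball about $x$ is a neighborhood of $x$.

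Conversely, let $W$ be a relatively compact open neighborhood of $x$. There is an $\varepsilon\in(0,1)$ with $d_K(x,\cdot)\ge\varepsilon$ on the compact set $\partial W$. A connected set containing $x$ and a point outside $W$ meets $\partial W$. Hence the $d$-ball of radius $\varepsilon$ about $x$ lies in $W$, and $d$ induces the topology.

The isometry group of a connected locally compact metric space is locally compact and acts properly (van Dantzig and van der Waerden, 1928; see also Manoussos and Strantzalos, 2003). Since $\Gamma_K$ is a closed subgroup of the isometry group of $d$, the result follows. ■

## 3. Universal and Compactly Supported Refinement

In this section $\Gamma$ acts properly on $X$, and $dg$ is a left Haar measure. For a real function $\varphi\in C_c(X)$ we set
$$L^\varphi(x,y):=\int_\Gamma\varphi(g^{-1}x)\varphi(g^{-1}y)\,dg.\tag{2}$$
By properness, $L^\varphi$ is an invariant kernel with compactly supported sections. It is bounded, because its diagonal is invariant and vanishes outside $\Gamma\operatorname{supp}\varphi$.

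Note that if $L$ is decaying, then all functions in $\mathcal H_L$ vanish at infinity. Consequently, every kernel below $L$ is decaying.

**Proposition 3** *For each invariant kernel $K$ there is a decaying invariant kernel $L\perp K$ such that $K+L$ is universal.*

**Proof** Choose real $\varphi_n\in C_c(X)$ with dense span in $C(X)$, and $t_n>0$ such that $N:=\sum_nt_nL^{\varphi_n}$ converges uniformly. Then $N$ is invariant and decaying. If a compactly supported measure $\mu$ annihilates $\mathcal H_N$, it annihilates the sections of each $L^{\varphi_n}$, and so
$$\int_\Gamma\Big|\int_X\varphi_n(g^{-1}x)\,d\mu(x)\Big|^2dg=0.$$
The inner integral is continuous in $g$. Evaluating it at the identity gives $\int\varphi_n\,d\mu=0$ for all $n$, so $\mu=0$. Thus $N$ is universal.

Let $E$ be the closure of $\mathcal H_K$ in $C(X)$. Then $E\cap\mathcal H_N$ is a closed invariant subspace of $\mathcal H_N$. Let $L\le N$ be the kernel of its orthogonal complement. We have $L\perp K$, and the closure of $\mathcal H_K+\mathcal H_L$ contains $E+\mathcal H_L\supseteq\mathcal H_N$. ■

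A maximal kernel is therefore universal. The converse holds on compact homogeneous spaces, where universality can also be read from Fourier coefficients (see, for example, Said et al., 2026).

**Proposition 4** *If $X$ is compact and $\Gamma$ is transitive, then every universal invariant kernel $K$ is maximal.*

**Proof** The group $\Gamma$ is compact. For an irreducible representation $\sigma$, let $P_\sigma$ be the isotypic projection on $C(X)$, obtained by integrating translates against the normalized conjugate character. It is continuous, has finite rank, and maps the RKHS of each invariant kernel into itself. Since $P_\sigma\mathcal H_K$ is dense in the finite dimensional space $P_\sigma C(X)$, we get $P_\sigma C(X)\subseteq\mathcal H_K$.

If $L$ is invariant and $0\ne f\in\mathcal H_L$, the Peter-Weyl theorem gives a $\sigma$ with $P_\sigma f\neq0$. This function lies in $\mathcal H_K\cap\mathcal H_L$. ■

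For a nontransitive action, we can use functions that are rough across the orbits.

**Proposition 5** *If $X$ is connected and $\Gamma$ is not transitive, then each invariant kernel $K$ is disjoint from a nonzero bounded invariant kernel with compactly supported sections.*

**Proof** Fix $\varphi\ne0$ and put $N:=K+L^\varphi$. Let $\mathcal E$ be the Banach space of bounded continuous real functions that are constant on orbits. It separates orbits, as the diagonals of the kernels (2) show. For $n\in\mathbb N$ and a nonempty set $W$ from a countable base of $X$, consider the closed set
$$F_{W,n}:=\{w\in\mathcal E:|w(x)-w(y)|\le n\,d_N(x,y)\text{ for all }x,y\in W\}.$$

No orbit has an interior point, for it would then be both open and closed. Given $\varepsilon>0$, we can thus find $x,y\in W$ in different orbits with $2n\,d_N(x,y)<\varepsilon$. Take $v\in\mathcal E$ with $0\le v\le\varepsilon$, $v(x)=\varepsilon$ and $v(y)=0$. If $w\in F_{W,n}$, then $w+v\notin F_{W,n}$. Hence $F_{W,n}$ is nowhere dense.

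By the Baire theorem some $w\in\mathcal E$ lies in none of these sets. After adding a constant we have $w\ge1$. The kernel $L(x,y):=w(x)L^\varphi(x,y)w(y)$ has RKHS $w\mathcal H_{L^\varphi}$. Suppose that $wf_1=f_2$ with $f_1\in\mathcal H_{L^\varphi}$, $f_2\in\mathcal H_K$ and $f_1(x)\neq0$. Both functions are Lipschitz for $d_N$, so $w=f_2/f_1$ is Lipschitz for $d_N$ near $x$. This contradiction proves that $L\perp K$. ■

## 4. Refinement on Noncompact Homogeneous Spaces

We now let $\Gamma$ act properly and transitively. Fix $o\in X$ with stabilizer $U$, and give $X$ the invariant measure that is the image of $dg$. Section 4.1 transfers the problem to an operator algebra. Sections 4.2 and 4.3 contain two different constructions, one for an infinite algebra and one for a finite algebra.

### 4.1 Invariant Kernels and Normal Functionals

Let $\Gamma^\circ$ be the identity component of $\Gamma$. The group is *almost connected* if $\Gamma/\Gamma^\circ$ is compact. In the totally disconnected group $\Gamma/\Gamma^\circ$, every compact subgroup lies in a compact open one. Hence $U$ always lies in an almost connected open subgroup $\Gamma_1$. If $X$ is connected then $\Gamma_1=\Gamma$, since $X$ maps continuously onto the discrete space $\Gamma/\Gamma_1$.

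*For the rest of Section 4, we assume that $\Gamma$ is almost connected.* By the Gleason-Yamabe theorem (Montgomery and Zippin, 1955), it has a compact normal subgroup $U_0$ such that $\Gamma/U_0$ is a Lie group with finitely many components and no nontrivial compact normal subgroup.

The formula $L(go,ho)=\phi(g^{-1}h)$ is a bijection between invariant kernels $L$ and continuous positive definite functions $\phi$ on $\Gamma$ that are invariant under $U$ on both sides. The sections of $L$ lie in $C_0(X)$ or $L^p(X)$ exactly when $\phi$ lies in $C_0(\Gamma)$ or $L^p(\Gamma)$. By transitivity, two invariant kernels are disjoint exactly when $(K:L)(o,o)=0$.

We use standard facts on von Neumann algebras from Takesaki (1979). Let $\lambda$ be the left regular representation on $L^2(\Gamma)$ and $\mathcal V$ the von Neumann algebra it generates. With $du$ the normalized Haar measure of $U$, set
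$$P:=\int_U\lambda(u)\,du,\qquad\mathcal M:=P\mathcal VP.$$
The algebra $\mathcal M$, whose unit is $P$, is *infinite* if it contains a $v$ with $v^*v=P\ne vv^*$, and *finite* otherwise. By the commutation theorem for the regular representation, $\mathcal M$ is isomorphic to the commutant of $\Gamma$ on $L^2(X)$. Thus it is infinite exactly when the representation on $L^2(X)$ is equivalent to a proper subrepresentation of itself.

If $\mathcal M$ is finite, it has a faithful normal tracial state $\tau$. Every normal positive functional then has the form $\tau(h\,\cdot)$ for a positive, possibly unbounded, operator $h$ affiliated with $\mathcal M$.

We extend a normal positive functional $\omega$ on $\mathcal M$ to $\mathcal V$ by $\omega(b):=\omega(PbP)$, and put
$$\phi_\omega(g):=\omega(\lambda(g)),\qquad L^\omega(go,ho):=\phi_\omega(g^{-1}h).$$
The function $\phi_\omega$ is a uniformly convergent sum of coefficients of $\lambda$, so $L^\omega$ is a decaying invariant kernel. We write $|b|^2:=b^*b$.

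**Lemma 6** *For each invariant kernel $K$ there is a normal positive functional $\psi$ on $\mathcal M$ such that, for all normal positive $\omega$ on $\mathcal M$ and all $c\in\mathcal M$,*
$$(K:L^\omega)(o,o)\le\psi(|c|^2)+\omega(|P-c|^2).\tag{3}$$

**Proof** Let $\mathcal W$ be the von Neumann algebra generated by $\pi:=\lambda\oplus\pi_K$, and let $r:\mathcal W\to\mathcal V$ be restriction to $L^2(\Gamma)$. Since $r$ is a surjective normal $*$-homomorphism, it maps a central summand of $\mathcal W$ isomorphically onto $\mathcal V$. Let $\iota$ be the inverse of this isomorphism.

For a finite sum $a=\sum_jt_j\pi(g_j)$, taking $u=\sum_jt_j\delta_{g_jo}$ in (1) gives
$$(K:L^\omega)(o,o)\le\|aK_o\|^2+\omega(|I-r(a)|^2).$$
The right side is strongly continuous on bounded sets. By the Kaplansky density theorem, the inequality holds for all $a\in\mathcal W$. Take $a=\iota(c)$ and $\psi(b):=(\iota(b)K_o,K_o)$. ■

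The modular function $\Delta$ is defined by $\int F(ga)\,dg=\Delta(a)^{-1}\int F(g)\,dg$. The group is *unimodular* if $\Delta=1$.

**Lemma 7** *If $\Gamma$ is unimodular, then for every normal functional $\omega$ on $\mathcal V$ and every $b\in\mathcal V$,*
$$\|\omega(\lambda(\cdot)b)\|_{L^2(\Gamma)}\le\|b\|\,\|\omega(\lambda(\cdot))\|_{L^2(\Gamma)}.$$

**Proof** Suppose that $\phi:=\omega(\lambda(\cdot))\in L^2(\Gamma)$. If $b=\sum_jt_j\lambda(h_j)$, then $\omega(\lambda(g)b)=\sum_jt_j\phi(gh_j)$. Inversion in $\Gamma$ induces a unitary operator that exchanges left and right translations, so this function has norm at most $\|b\|\|\phi\|_2$. The general case follows from the Kaplansky density theorem and Fatou's lemma. ■

### 4.2 Square Integrable Refinement

In an infinite algebra, a normal functional can be singular to a faithful one. This phenomenon goes back to von Neumann's theorem on disjoint operator ranges (see Fillmore and Williams, 1971; Kosaki, 1985). We need an explicit construction that allows us to control decay.

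**Lemma 8** *Let $0\ne\xi\in PL^2(\Gamma)$. Suppose that $v_n,c_n\in\mathcal M$ satisfy $\|v_n\|\le1$, $\|c_n\|\le2$, $c_n\to0$ strongly, and $c_nv_n\xi\to\xi$. Then for each invariant kernel $K$ there are $n_1<n_2<\cdots$ such that, with*
$$s:=\sum_{k\ge1}\frac{v_{n_k}}{k!},\qquad\omega(b):=(bs\xi,s\xi),$$
*the kernel $L^\omega$ is nonzero and disjoint from $K$.*

**Proof** Let $\psi$ be as in Lemma 6. Normality gives $\psi(|c_n|^2)\to0$. Choose $n_k$ successively so that $b_k:=k!\,c_{n_k}$ satisfies
$$\psi(|b_k|^2)\le\frac1k,\qquad\Big\|b_k\sum_{j<k}\frac{v_{n_j}\xi}{j!}\Big\|\le\frac1k.$$
Since $\sum_{j>k}k!/j!\le1/k$, we have
$$\|b_ks\xi-\xi\|\le\frac1k+\|c_{n_k}v_{n_k}\xi-\xi\|+\frac{2\|\xi\|}k\longrightarrow0.$$
In particular $s\xi\ne0$. Taking $c=sb_k$ in (3) yields
$$(K:L^\omega)(o,o)\le\|s\|^2\Big(\frac1k+\|\xi-b_ks\xi\|^2\Big)\longrightarrow0.\qquad■$$

**Theorem 9** *The following statements are equivalent.*

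*(i) Every invariant kernel is disjoint from a nonzero invariant kernel with sections in $L^2(X)$.*

*(ii) The representation of $\Gamma$ on $L^2(X)$ is equivalent to a proper subrepresentation of itself, that is, $\mathcal M$ is infinite.*

*Both hold if $\Gamma$ is not unimodular. When they hold, the kernel in (i) can be chosen decaying.*

**Proof** For $\zeta\in L^2(\Gamma)$ set
$$\beta(\zeta):=\sup_{\|\eta\|\le1}\|(\lambda(\cdot)\zeta,\eta)\|_{L^2(\Gamma)}.$$
This quantity is countably subadditive. It is finite for $\zeta\in C_c(\Gamma)$, since Minkowski's inequality gives $\beta(\zeta)\le\int|\zeta|\Delta^{-1/2}dg$. Also,
$$\beta(\lambda(a)\zeta)=\Delta(a)^{-1/2}\beta(\zeta),\qquad\|\lambda(f)\zeta\|\le\|f\|_2\,\beta(\zeta),\tag{4}$$
for $a\in\Gamma$ and $f\in C_c(\Gamma)$, where $\lambda(f):=\int f(g)\lambda(g)\,dg$.

We first prove (i) when $\Gamma$ is not unimodular. The homomorphism $\log\Delta$ factors through $\Gamma/U_0$. Its differential is nonzero, because that group has finitely many components, and it is invariant under the adjoint action. Averaging over $U$, we find a $U$-fixed element $Y$ of the Lie algebra on which the differential is positive. Let $a\in\Gamma$ be a preimage of $\exp Y$. Then $\Delta(a)>1$, and $a$ normalizes the compact group $U':=UU_0$. Hence $\lambda(a)$ commutes with the projection $P'\le P$ obtained by averaging over $U'$.

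Take $0\ne\xi\in C_c(\Gamma)$ with $P'\xi=\xi$, and set $v_n:=\lambda(a^n)P'$. By (4), $\beta(v_n\xi)$ decreases to zero. Choose nonnegative $f_n\in C_c(\Gamma)$ of integral one whose supports shrink to the identity so slowly that $\|f_n\|_2\,\beta(v_n\xi)\to0$. The operators
$$c_n:=v_n^*(I-\lambda(f_n))P'$$
lie in $\mathcal M$, have norm at most $2$, and tend strongly to zero. By (4),
$$c_nv_n\xi=\xi-v_n^*\lambda(f_n)v_n\xi\longrightarrow\xi.$$
Lemma 8 applies, and $\|\phi_\omega\|_2\le\beta(s\xi)\|s\xi\|\le2\beta(\xi)\|s\xi\|<\infty$.

Next, let $\Gamma$ be unimodular and assume (ii). Take $v\in\mathcal M$ with $v^*v=P$ and $q:=P-vv^*\ne0$. The operators $v_n:=v^nq$ satisfy $v_n^*v_n=q$ and have mutually orthogonal ranges, so $c_n:=v_n^*$ tends strongly to zero. Choose $\xi_0\in C_c(\Gamma)$ with $\xi:=q\xi_0\ne0$, and apply Lemma 8. We get $\phi_\omega(g)=(\lambda(g)sq\,\xi_0,s\xi)$, which is square integrable by Lemma 7 because $\beta(\xi_0)<\infty$. Thus (ii) implies (i) in both cases, with a decaying kernel $L^\omega$.

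Finally, suppose that $\mathcal M$ is finite and put $K:=L^\tau$. Let $L\ne0$ be invariant with square integrable sections. By Godement's theorem (Dixmier, 1977, 13.8.6), a continuous square integrable positive definite function has the form $(\lambda(\cdot)\zeta,\zeta)$ with $\zeta\in L^2(\Gamma)$. For the function associated with $L$, the vector $\zeta$ is fixed by $U$. Hence $L=L^\omega$ with $\omega=\tau(h\,\cdot)$ and $h\neq0$. The nonzero functional $\chi:=\tau(\min\{h,1\}\,\cdot)$ lies below both $\tau$ and $\omega$. Therefore $\{0\}\ne\mathcal H_{L^\chi}\subseteq\mathcal H_K\cap\mathcal H_L$, and (i) fails. ■

For example, (i) holds for the Heisenberg group and the affine group of the line, each acting on itself. It fails for Euclidean and hyperbolic spaces under their isometry groups, where $\mathcal M$ is commutative.

### 4.3 Refinement in $L^p$ for $p>2$

The second construction needs a part of $\mathcal M$ that can be divided indefinitely. Noncompactness supplies it.

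**Lemma 10** *If $X$ is noncompact, then $\mathcal M$ is not a direct sum of finite dimensional algebras.*

**Proof** If it were, the eigenvectors of each self-adjoint element of $\mathcal M$ would span a dense subspace of $PL^2(\Gamma)$. It therefore suffices to find a compact subgroup $U'\supseteq U$, with averaging projection $P'$, and a finite measure $\nu$ such that $\lambda(\nu)$ is self-adjoint, commutes with $P'$, and has no eigenvector in $P'L^2(\Gamma)$. Such a pair lifts from $\Gamma/U_0$ to $\Gamma$. We may thus assume that $\Gamma$ is a noncompact Lie group with finitely many components and no nontrivial compact normal subgroup.

Suppose first that $\Gamma$ has a closed normal subgroup $V$ isomorphic to $\mathbb R^k$ or $\mathbb Z^k$, with $k\ge1$. Choose a Euclidean norm on $V$ that is invariant under conjugation by $U$. Take $U':=U$ and $d\nu:=e^{-\|v\|^2}dv$, where $dv$ is Haar measure on $V$. The restriction of $\lambda$ to $V$ is a multiple of the regular representation of $V$. Hence $\lambda(\nu)$ is equivalent to a direct sum of copies of multiplication by $\hat\nu$. This is a nonconstant real-analytic function on $\mathbb R^k$ or on the torus. Its level sets are null, so there are no eigenvectors.

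Suppose now that there is no such $V$. If the solvable radical of $\Gamma^\circ$ were nontrivial, the closure of the last nontrivial term of its derived series would be a connected abelian normal subgroup of $\Gamma$. Its maximal torus would be normal and hence trivial, leaving some $\mathbb R^k$. So $\Gamma^\circ$ is semisimple. Its center is discrete and finitely generated. The center has no torsion, since the torsion subgroup is finite and normal in $\Gamma$, and it is therefore trivial. The product of the compact simple factors is also trivial.

Let $U'$ be a maximal compact subgroup containing $U$. It meets every component of $\Gamma$ and intersects $\Gamma^\circ$ in a maximal compact subgroup (Hochschild, 1965, Chapter XV). Thus $\Gamma/U'$ is a symmetric space of noncompact type. By the Plancherel theorem for these spaces (Helgason, 1994, Chapter III), its heat operator at time one has no eigenvector in $L^2(\Gamma/U')$. Inversion in $\Gamma$ carries this operator to $\lambda(\nu)$ on $P'L^2(\Gamma)$, where $\nu$ is the probability measure given by the heat kernel. ■

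**Theorem 11** *If $X$ is noncompact, then every invariant kernel $K$ is disjoint from a nonzero decaying invariant kernel whose sections lie in $L^p(X)$ for all $p>2$.*

**Proof** By Theorem 9 we may assume that $\mathcal M$ is finite, and then $\Gamma$ is unimodular. A finite von Neumann algebra splits into a direct sum of matrix algebras and a part without minimal projections. By Lemma 10, the latter is $z\mathcal M$ for a nonzero central projection $z$.

Let $\mathcal S_0$ be the set of square integrable functions $\phi_\omega$, where $\omega$ is a normal positive functional on $\mathcal M$ with $\omega(P-z)=0$. By Lemma 7, it contains the nonzero function $(\lambda(\cdot)z\xi_0,z\xi_0)$ for a suitable $\xi_0\in C_c(\Gamma)$. Let $\mathcal S$ be the closure of $\mathcal S_0$ in the Fréchet space
$$C_0(\Gamma)\cap\bigcap_{k\in\mathbb N}L^{2+1/k}(\Gamma).$$
We identify the elements of $\mathcal S$ with invariant kernels. By Lemma 1, for $\varepsilon>0$ the set
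$$\mathcal O_\varepsilon:=\{L\in\mathcal S:(K:L)(o,o)<\varepsilon\}$$
is open in $\mathcal S$. We shall show that it is dense. The Baire theorem then gives a nonzero element of $\bigcap_k\mathcal O_{1/k}$, which is the required kernel.

Fix $0\neq\phi_\omega\in\mathcal S_0$ and write $\omega=\tau(h\,\cdot)$. Let $\mathcal A$ be a maximal abelian $*$-subalgebra of $z\mathcal M$ containing the spectral projections of $h$ in $z\mathcal M$. It has no minimal projections, so we may identify it with $L^\infty[0,1]$. For nonnegative $f\in\mathcal A$, the functional $b\mapsto\omega(bf)=\tau(fhb)$ is positive. Consequently, the map
$$T:\mathcal A\to C_0(\Gamma),\qquad Tf:=\omega(\lambda(\cdot)f),$$
satisfies
$$\|Tf\|_\infty\le\omega(|f|)\quad\text{for real }f.\tag{5}$$
Moreover, if $f_k\to0$ boundedly and weak$^*$, then $Tf_k\to0$ uniformly on compact sets. This holds because the functional $\omega(\lambda(g)\,\cdot)$ depends continuously on $g$ in norm.

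Let $\psi$ be as in Lemma 6. By normality, there is a $\theta\in(0,1)$ such that $\psi(1_E)<\varepsilon$ for every set $E\subseteq[0,1]$ of measure $\theta$. Given $n$, divide $[0,1]$ into intervals $I_1,\dots,I_n$ with $\omega(1_{I_j})=\omega(P)/n$. Cut $I_j$ into $m_j$ equal subintervals, let $E_j$ be the union of their initial portions of relative length $\theta$, and set
$$f_j:=\theta^{-1}1_{E_j}-1_{I_j}.$$
By (5), $\|Tf_j\|_\infty\le\omega(P)/(n\theta)$. Also, $f_j\to0$ weak$^*$ as $m_j\to\infty$. We can therefore choose $m_1,\dots,m_n$ successively so that the compact sets $\{g:|Tf_j(g)|\ge n^{-2}\}$ are pairwise disjoint.

Put $E:=\bigcup_jE_j$ and $\omega_n(b):=\theta^{-1}\omega(b1_E)$. Then $\phi_{\omega_n}-\phi_\omega=\sum_jTf_j$, and at each point at most one term has modulus at least $n^{-2}$. Together with Lemma 7, this gives
$$\|\phi_{\omega_n}-\phi_\omega\|_\infty\le\frac{\omega(P)}{n\theta}+\frac1n,\qquad\|\phi_{\omega_n}\|_2\le\frac{\|\phi_\omega\|_2}{\theta}.$$
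Thus $\phi_{\omega_n}\in\mathcal S_0$. Since $\|F\|_p\le\|F\|_\infty^{1-2/p}\|F\|_2^{2/p}$ for $p>2$, we have $\phi_{\omega_n}\to\phi_\omega$ in $\mathcal S$. Finally, $\omega_n(P-1_E)=0$, so (3) with $c=1_E$ gives
$$(K:L^{\omega_n})(o,o)\le\psi(1_E)<\varepsilon.$$
Hence $\mathcal O_\varepsilon$ is dense. ■

## 5. Existence of Invariant Refinement Kernels

The preceding sections combine to answer our question.

**Theorem 12** *Let $K$ be a kernel on a connected space $X$. Suppose either that $X$ is locally connected, $K$ separates points and $\Gamma=\Gamma_K$, or that $\Gamma$ is any group that acts properly and leaves $K$ invariant. Then $K$ is maximal if and only if $X$ is compact, $\Gamma$ is transitive and $K$ is universal. Moreover:*

*(a) If $\Gamma$ is not transitive, there is a nontrivial invariant refinement kernel $G$ such that $G-K$ is bounded and has compactly supported sections.*

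*(b) If $\Gamma$ is transitive and $X$ is noncompact, there is one such that $G-K$ is decaying and has sections in $L^p(X)$ for all $p>2$.*

*(c) Whenever $K$ is not maximal, there is one such that $G$ is universal and $G-K$ is decaying, with arbitrarily small supremum norm.*

**Proof** By Proposition 2, the action is proper under either hypothesis. Statement (a) is Proposition 5. Statement (b) is Theorem 11, since a transitive $\Gamma$ is almost connected when $X$ is connected. In the remaining case $X$ is compact and $\Gamma$ is transitive, and Propositions 3 and 4 show that $K$ is maximal exactly when it is universal.

If $K$ is not maximal, each of the three cases provides a nonzero decaying invariant kernel $L_1\perp K$. Proposition 3 gives a decaying invariant $L_2\perp K+L_1$ for which $K+L_1+L_2$ is universal. A refinement of a refinement is a refinement, so $L_1+L_2\perp K$. Multiplying a kernel by a positive constant does not change its RKHS as a set. Thus $G:=K+t(L_1+L_2)$ satisfies (c) for small $t>0$. ■

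The range of $p$ in (b) cannot be enlarged. By Corollary 24 of Xu and Zhang (2009), a translation invariant kernel disjoint from the Gaussian kernel has a singular spectral measure. Its sections are therefore square integrable only if it is zero.

Local compactness cannot be omitted either. On the unit sphere of real $\ell^2$, the symmetry group of $e^{(x,y)}$ is the orthogonal group. By Schoenberg (1942), the continuous invariant kernels are the sums $\sum_na_n(x,y)^n$ with nonnegative summable coefficients. If $a_n>0$, a positive multiple of $(x,y)^n$ lies below both this kernel and $e^{(x,y)}$. So $e^{(x,y)}$ is maximal on a noncompact space. Local connectedness was used only in Proposition 2, and we do not know whether the theorem needs it.

## 6. Refinement on Disconnected Input Spaces

We finally drop connectedness. A maximal kernel still imposes severe restrictions on the action, and these rule out all infinite connected locally finite graphs. Two examples then show which parts of Theorem 12 do not survive.

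**Theorem 13** *Suppose that $\Gamma$ acts properly on $X$ and some invariant kernel $K$ is maximal. Then there are finitely many orbits, and every compact subset of $\Gamma$ lies in a compact open subgroup.*

**Proof** The functions in $\mathcal H_K$ that are constant on orbits form an RKHS with a continuous kernel on the metrizable orbit space. If that space were infinite, Theorem 13 of Xu and Zhang (2009) would give a nontrivial continuous refinement there. We would obtain a continuous function $w\notin\mathcal H_K$ that is constant on orbits, and $w(x)\overline{w(y)}$ would be an invariant kernel disjoint from $K$. So there are finitely many orbits, and they are open. An invariant kernel on one orbit can be extended by zero, so the restriction of $K$ to an orbit is maximal. We may thus assume that $X=\Gamma/U$.

Let $\Gamma_1\supseteq U$ be an almost connected open subgroup. Suppose that it is noncompact. Theorem 11 then gives a nonzero $\Gamma_1$-invariant kernel on $\Gamma_1o$ that is disjoint from the restriction of $K$. The translates of $\Gamma_1o$ partition $X$ into open sets. Copying this kernel to each translate, with value zero between different translates, contradicts maximality. Hence $\Gamma_1$ is compact, and we normalize its Haar measure to be one.

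If the second assertion fails, there is a compact set $S=S^{-1}=\Gamma_1S\Gamma_1$ that generates a noncompact group. The function $f:=\Delta^{-1/2}1_S$ is a self-adjoint element of $L^1(\Gamma)$. We have
$$(\lambda(f)1_{\Gamma_1g})(h)=f(hg^{-1}),$$
and the coset $\Gamma_1g$ has measure $\Delta(g)$. With respect to the normalized characteristic functions of these cosets, $\lambda(f)$ therefore has the matrix $A:=[1_S(hg^{-1})]$. This is the adjacency matrix of a locally finite graph with an infinite connected component.

We now use a familiar argument relating diameter and spectrum (compare Chung, 1989). Let $R$ be a monic polynomial of degree $m$. The entry of $R(A)$ between two vertices at distance $m$ is the number of shortest paths joining them, so $\|R(A)\|\ge1$. The spectrum of $A$ thus has Chebyshev constant, and hence logarithmic capacity, at least one. Countable compact sets have capacity zero (Ransford, 1995), so the spectrum of $\lambda(f)$ is uncountable.

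Since $\mathcal H_K$ is separable, we can choose $t\ne0$ in this spectrum that is not an eigenvalue of the self-adjoint operator $\pi_K(f)$. Evaluation at $t$ is a state on the $C^*$-algebra generated by $\lambda(f)$. Extend it to the reduced $C^*$-algebra of $\Gamma$. The Gelfand-Naimark-Segal construction gives a unitary representation $\pi$ and a unit vector $\zeta$ with $\pi(f)\zeta=t\zeta$. As $t\neq 0$, this vector is fixed by $\Gamma_1$. Hence $L(go,ho):=(\pi(h)\zeta,\pi(g)\zeta)$ is a nonzero invariant kernel with $\pi_L(f)L_o=tL_o$.

Let $N:=K:L$. The adjoint of the inclusion $\mathcal H_N\subseteq\mathcal H_L$ commutes with $\Gamma$ and maps $L_o$ to $N_o$, so $\pi_N(f)N_o=tN_o$. The inclusion $\mathcal H_N\subseteq\mathcal H_K$ then gives $\pi_K(f)N_o=tN_o$. By the choice of $t$ we have $N_o=0$. Thus $L\perp K$, a contradiction. ■

**Corollary 14** *Let $X$ be the vertex set of an infinite connected locally finite graph, and let $\Gamma$ be any group of its automorphisms. Then every invariant kernel has a nontrivial invariant refinement kernel.*

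**Proof** The closure of $\Gamma$ under pointwise convergence in the automorphism group has the same invariant kernels and acts properly. We may therefore assume that $\Gamma$ is closed. If a maximal kernel existed, Theorem 13 would give a finite set $F$ meeting every orbit. Since the graph is connected, $\Gamma$ would be generated by the compact set $\{g:\operatorname{dist}(gF,F)\le1\}$. By the same theorem $\Gamma$ would be compact, and $X=\Gamma F$ would be finite. ■

The first example shows that a maximal kernel can exist on a noncompact disconnected space. It is modeled on Fell's noncompact group with countable dual (see Baggett, 1972). On $X:=\mathbb Z_+$, let $\ell(x,y)$ be the least $n\geq 0$ with $\lfloor x/2^n\rfloor=\lfloor y/2^n\rfloor$. This is an ultrametric with finite balls.

**Proposition 15** *The function $K(x,y):=1+2^{-\ell(x,y)}$ is a strictly positive definite kernel on $\mathbb Z_+$ and is maximal for $\Gamma_K$.*

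**Proof** We have $2^{-\ell}=\sum_{n\ge0}2^{-n-1}1_{\{\ell\le n\}}$. Each term is a kernel, and the first is half the Kronecker kernel. So $K$ is strictly positive definite, and $\mathcal H_K$ contains the constants and all finitely supported functions.

The group $\Gamma_K$ is the isometry group of $\ell$. It is transitive, and the stabilizer of $0$ is transitive on each sphere about $0$. The stabilizer $\Sigma_n$ of the ball $B_n:=\{0,\dots,2^n-1\}$ is compact, is transitive on $B_n$, and preserves $\ell(0,x)$ for $x\notin B_n$.

Let $L\ne0$ be invariant. The section $f:=L(\cdot,0)$ is nonzero and depends only on $\ell(0,\cdot)$. Its average $f_n\in\mathcal H_L$ over $\Sigma_n$ is constant on $B_n$ and equals $f$ elsewhere. Either some $f-f_n$ is a nonzero finitely supported function, or $f$ is constant. In both cases $\mathcal H_K\cap\mathcal H_L\neq\{0\}$. ■

The second example shows that the refinement in Corollary 14 cannot always be made to decay. Let $\mathbb Q_2$ be the field of $2$-adic numbers, $\mathbb Z_2$ its ring of integers and $\mathbb Z_2^\times$ the group of units. Let $X$ be the set of all cosets in $\mathbb Q_2^2$ of the groups
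$$\Lambda_k:=2^k\mathbb Z_2\times2^{-k}\mathbb Z_2,\quad k\in\mathbb Z.$$
Join two cosets if they intersect and their indices $k$ differ by one. This is the Diestel-Leader graph of degree four, a Cayley graph of the lamplighter group (Woess, 2005). Its automorphism group $\Gamma$ is transitive. It contains the translations of $\mathbb Q_2^2$ and coordinatewise multiplication by $(\mathbb Z_2^\times)^2$.

**Proposition 16** *On this graph, the RKHS of every nonzero decaying invariant kernel $L$ contains a nonzero finitely supported function.*

**Proof** Identify $\mathbb Q_2^2$ with its dual by means of a character $\chi$ of $\mathbb Q_2$ with kernel $\mathbb Z_2$. The annihilator of $\Lambda_k$ is then $\Lambda_{-k}$. Write the translations as $\pi_L(t)=\int\chi(t\cdot\xi)\,d\mathsf E(\xi)$ with a projection-valued measure $\mathsf E$. Denote the vertex $\Lambda_k$ by $x_k$, and set
$$\mu_k:=(\mathsf E(\cdot)L_{x_0},L_{x_k})_{\mathcal H_L}.$$
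The vertex $x_k$ is fixed by $\Lambda_k$ and by $(\mathbb Z_2^\times)^2$. Hence $\mu_k$ is supported in $\Lambda_{-k}$ and invariant under $(\mathbb Z_2^\times)^2$.

The measure $\mathsf E$ vanishes on each coordinate axis. Indeed, a function in the corresponding spectral subspace is invariant under translation along the other axis. These translations have infinite orbits in $X$, while all functions in $\mathcal H_L$ vanish at infinity.

It follows that $f:=\mathsf E(\Omega)L_{x_0}\ne0$ for one of the countably many sets $\Omega=2^i\mathbb Z_2^\times\times2^j\mathbb Z_2^\times$. We have
$$f(t+x_k)=\int_\Omega\overline{\chi(t\cdot\xi)}\,d\mu_k(\xi).$$
The set $\Omega$ meets $\Lambda_{-k}$ only when $-i\le k\le j$. For each such $k$, invariance under the units forces $\mu_k$ to be a multiple of Haar measure on $\Omega$. As $\Omega$ is compact and open, the integral vanishes for $t$ outside a compact set. That set meets only finitely many cosets of $\Lambda_k$. Hence $f$ is finitely supported. ■

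In particular, consider a diffusion kernel on this graph (Kondor and Lafferty, 2002), whose RKHS is $\ell^2(X)$ as a set. It has nontrivial invariant refinement kernels by Corollary 14, but none is obtained by adding a decaying kernel.
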